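\documentclass[10pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bh}{\mathbf{h}}\newcommand{\bn}{\mathbf{n}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bp}{\mathbf{p}}\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\Gd}{\mathbb{G}_{\mathrm{div}}}\newcommand{\Vd}{\mathbb{V}_{\mathrm{div}}}
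\newcommand{\cH}{\mathcal{H}}\newcommand{\cV}{\mathcal{V}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}\newcommand{\cG}{\mathcal{G}}\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\eps}{\varepsilon}\newcommand{\oO}{\overline{\Omega}}
\DeclareMathOperator{\curl}{curl}\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Boundary controllability of the CHNS equations]{Global approximate controllability of the planar Cahn--Hilliard--Navier--Stokes equations by the boundary velocity alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Cahn--Hilliard--Navier--Stokes system with a polynomial potential in a smooth bounded planar domain. The concentration and the chemical potential satisfy homogeneous Neumann conditions on the whole boundary. The only control is the velocity on an arbitrarily small boundary arc, where blowing and suction of any size are allowed. The rest of the boundary is a no-slip wall. We prove that every strong initial state with non-constant concentration can be steered, in any positive time, arbitrarily close to every state of the energy space. The same control makes the concentration follow any prescribed history up to an arbitrarily small error in $L^2$. No relation between the initial and the target mass is required. The condition on the initial concentration is necessary.
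\end{abstract}

\maketitle

\section{Introduction}

A mixture of two immiscible fluids is usually accessible only through the wall of its container, and it is easier to prescribe a velocity there than a composition. It is therefore natural to ask how much of the phase separation process can be dictated by the boundary velocity. Let $\Omega\subset\mathbb{R}^2$ be a bounded connected open set with $C^\infty$ boundary $\Gamma$, let $\Gamma'$ be a nonempty open subset of $\Gamma$, and let $T>0$. We write $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. We study the controlled Cahn--Hilliard--Navier--Stokes (CHNS) system of Bag, Biswas and Dharmatti \cite{BBD}:
\begin{equation}\label{chns}
\left\{
\begin{aligned}
\varphi_t+\bu\cdot\nabla\varphi&=\Delta\mu,\qquad \mu=-\Delta\varphi+F'(\varphi) &&\text{in }Q,\\
\bu_t-\nu\Delta\bu+(\bu\cdot\nabla)\bu+\nabla\pi&=\mu\nabla\varphi,\qquad \dv\bu=0 &&\text{in }Q,\\
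\partial_\bn\varphi=\partial_\bn\mu&=0,\qquad \bu=\bh &&\text{on }\Sigma,\\
\bu(0)&=\bu_0,\qquad \varphi(0)=\varphi_0 &&\text{in }\Omega.
\end{aligned}\right.
\end{equation}
The unknowns are the velocity $\bu$, the pressure $\pi$, the relative concentration $\varphi$ and the chemical potential $\mu$. The viscosity $\nu>0$ is constant, and the model potential is $F(s)=(s^2-1)^2$. The control $\bh$ is taken in
\[
\mathcal{U}=\Big\{\bh\in C_c^\infty(\Gamma'\times(0,T);\mathbb{R}^2):\ \int_\Gamma\bh(t)\cdot\bn=0\ \text{ for all }t\Big\}.
\]

For $\bh=0$, the solvability and the long-time behaviour of \eqref{chns} are treated in \cite{Boyer,GG}. Nonhomogeneous data are treated in \cite{BBD0}. Optimal boundary control was studied in \cite{HW} after discretization in time, and in \cite{BBD} for \eqref{chns} itself.

We turn to controllability and stabilization. Boundary stabilization near steady states in a channel is studied in \cite{Mun,Back}, and local controllability of a Cahn--Hilliard--Burgers model in \cite{BDMM}. Global controllability of the Cahn--Hilliard equation by source terms is proved in \cite{HMT}. Section 6.4 of that paper asks about the CHNS system, and lists control through the fluid equation as one of the possibilities. Approximate controllability of the CHNS system on the three-dimensional torus is obtained in \cite{HMW}, for states of zero mass and with forces in both equations. For a single fluid, J.-L.~Lions' problem of global controllability with no-slip walls was recently solved by Huang, Liu and Zhuo \cite{HLZ} and by Liao, L\"u, Wang and Zhang \cite{LLWZ}. We know of no earlier global controllability result for \eqref{chns}.

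\medskip
\noindent\textbf{Problem description:}
The cost functional of \cite{BBD} contains the distances from $\varphi$, $\bu(T)$ and $\varphi(T)$ to given targets $\varphi_Q$, $\bu_\Omega$ and $\varphi_\Omega$. It is shown there that a best control exists in a bounded set of controls and that it satisfies a variational inequality. We ask how small these distances can be made.

There are reasons to expect obstructions. The control reaches the concentration only through the product $\bu\cdot\nabla\varphi$, so at a constant concentration the linearized phase equation contains no control. Moreover, stirring inside a closed container preserves the mass $\int_\Omega\varphi$. In \eqref{chns}, however, the Neumann conditions are kept where the fluid crosses the boundary, and
\begin{equation}\label{mass}
\frac{d}{dt}\int_\Omega\varphi=-\int_{\Gamma'}\varphi\,\bh\cdot\bn .
\end{equation}
The composition of the entering fluid is not prescribed, but depends on the solution. We show that it can nevertheless be steered.

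Our main results hold for every polynomial $F$ of positive even degree with positive leading coefficient. The function spaces are defined in Section \ref{s2}.
\begin{enumerate}
\item Let $(\bu_0,\varphi_0)\in\Vd\times H^2_N$ with $\varphi_0$ non-constant. For all $T,\delta>0$ and all $\varphi_Q\in L^2(Q)$, $\bu_\Omega\in\Gd$, $\varphi_\Omega\in H^1$, some $\bh\in\mathcal{U}$ gives
\[
\|\varphi-\varphi_Q\|_{L^2(Q)}+\|\bu(T)-\bu_\Omega\|_{L^2}+\|\varphi(T)-\varphi_\Omega\|_{H^1}<\delta .
\]
[See Theorem \ref{main}.]
\item This fails if $\varphi_0$ is constant or if $\bh$ must be tangential. Also, a non-constant $\varphi_0$ cannot be driven exactly to a constant by a control in $\mathcal{U}$. [See Proposition \ref{sharp}.]
\item For initial data and targets as in (1), the optimal value of the problem of \cite{BBD}, without its running velocity term, tends to zero when the controls become cheap and unconstrained. [See Corollary \ref{value}.]
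\end{enumerate}
We give no bound on the size of $\bh$, and we use both of its components. The concentration may leave $[-1,1]$ during the process, so the proof does not cover singular potentials.

The proof has two parts. In the first we treat the velocity in the phase equation as a control. Stirring creates a small maximum and a small minimum of $\varphi$ at two points of $\Gamma'$. The level curves around such a point end on $\Gamma'$ instead of closing up. This allows us to prescribe the growth of the extremum and to recover the velocity by integrating along the level curves. Once the two extrema are large enough, further stirring produces any target. This amplification is the main new idea. The stirring arguments use classical facts about rearrangements \cite{BG,Ryff}.

In the second part we realize the required velocity as the Stokes drift of rapidly oscillating potential flows that are small on the wall. This strategy is due to \cite{HLZ}, and a correction of the energy by a low-frequency quadratic form, like the one we use, appears in \cite{LLWZ}. The use of Runge's theorem to move fluid particles goes back to \cite{GH}. We cannot simply quote \cite{HLZ,LLWZ}. They reach boundary controls by enlarging the domain, which would lose the Neumann conditions on $\Gamma'$, and the drifts of \cite{HLZ} are tangent to the boundary whereas ours must cross it. We therefore prove what is needed for the coupled system.

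Section \ref{s2} collects notation and stability estimates. Sections \ref{s3} and \ref{s4} contain the two parts of the proof, and Section \ref{s5} combines them.

\section{Preliminary}\label{s2}

\subsection{Functional Setup}
We denote by $\|\cdot\|$ and $(\cdot,\cdot)$ the norm and scalar product of $L^2=L^2(\Omega)$, and set
\[
\Gd=\{\bu\in L^2:\dv\bu=0,\ \bu\cdot\bn|_\Gamma=0\},\qquad \Vd=\Gd\cap H^1_0,\qquad H^2_N=\{f\in H^2:\partial_\bn f=0\},
\]
\[
\cD=\{f\in C^\infty(\oO):\partial_\bn f=\partial_\bn\Delta f=0\text{ on }\Gamma\}.
\]
Let $\mathbf{A}$ be the Stokes operator, let $\Lambda=I-\Delta$ with domain $H^2_N$, and put $\|f\|_k=\|\Lambda^{k/2}f\|$. Thus $\|\cdot\|_{-1}$ and $\|\cdot\|_1$ are the norms of $(H^1)'$ and $H^1$.

We write $\mathbf{a}^\perp=(-a_2,a_1)$, $\mathbf{a}\wedge\bb=\mathbf{a}^\perp\cdot\bb$ and $\curl\bv=\partial_1v_2-\partial_2v_1$. If $\dv\bv=0$, then, modulo gradients,
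\[
(\bv\cdot\nabla)\bv=\dv(\bv\otimes\bv)\equiv(\curl\bv)\bv^\perp,\qquad \mu\nabla\varphi\equiv-\dv(\nabla\varphi\otimes\nabla\varphi).
\]
In a collar $\{d\le d_0\}$ of $\Gamma$ we use the arc length $s$ and the distance $d$ to $\Gamma$ as coordinates. The unit tangent $\bt$ is oriented so that $\bt^\perp=\nabla d=-\bn$. With $\kappa$ the curvature, the area element is $(1-\kappa d)\,\mathrm{d}s\,\mathrm{d}d$ and
\begin{equation}\label{perp}
\nabla^\perp\psi=-\partial_d\psi\,\bt+(1-\kappa d)^{-1}\partial_s\psi\,\bt^\perp .
\end{equation}
We fix an open arc $\gamma$ whose closure lies in a larger open arc contained in $\Gamma'$, and put $W=\Gamma\setminus\gamma$. We also fix two smooth monotone functions: $\vartheta$ equals $1$ near $0$ and vanishes on $[1,\infty)$, while $\varrho$ vanishes near $0$ and equals $1$ near $1$.

\begin{assumption}\label{assF}
Throughout, $F$ is a polynomial of degree $2p\ge2$ with positive leading coefficient. After adding a constant we may suppose that $F\ge1$.
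\end{assumption}

\subsection{Well-Posedness of Two Auxiliary Systems}
Let $\bU$ and $\bw$ be smooth divergence-free fields on $\overline{Q}$, not necessarily tangent to $\Gamma$. Put $S[\varphi]=\varphi_t+\Delta^2\varphi-\Delta F'(\varphi)$. We use the convective Cahn--Hilliard equation
\begin{equation}\label{ch}
S[\varphi]+\bU\cdot\nabla\varphi=0\ \text{ in }Q,\qquad \partial_\bn\varphi=\partial_\bn\Delta\varphi=0\ \text{ on }\Sigma .
\end{equation}
Its solutions with $\bU=0$ are called \emph{free}. We also use the CHNS system with a drift $\bw$, whose momentum equation has the Craik--Leibovich form \cite{CL}:
\begin{equation}\label{drift}
\left\{
\begin{aligned}
&S[\varphi]+(\bv+\bw)\cdot\nabla\varphi=0&&\text{in }Q,\\
&\bv_t-\nu\Delta\bv+(\curl\bv)(\bv+\bw)^\perp+\nabla\pi=\mu\nabla\varphi,\qquad\dv\bv=0&&\text{in }Q,\\
&\partial_\bn\varphi=\partial_\bn\Delta\varphi=0,\qquad\bv=\bh&&\text{on }\Sigma.
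\end{aligned}\right.
\end{equation}
For $\bw=0$ this is \eqref{chns}. A solution is \emph{strong} if $(\bv,\varphi)\in C_t(H^1\times H^2_N)\cap L^2_t(H^2\times H^4)$.

\begin{proposition}\label{wp}
Let $\varphi_0\in H^2_N$.
\begin{enumerate}
\item[(a)] Equation \eqref{ch} has a unique strong solution on $[0,T]$, and it is smooth on $\oO\times(0,T]$.
\item[(b)] Let $\bh$ be smooth with zero flux, and let $\bv_0\in H^1$ be divergence-free with trace $\bh(0)$. Then \eqref{drift} has a unique maximal strong solution, which is smooth up to $\Gamma$ for $t>0$. It extends to $[0,T]$ if it is bounded in $L^\infty_t(L^2\times H^1)\cap L^2_t(H^1\times H^3)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\bz$ be $\bv$ minus a smooth divergence-free lifting of $\bh$. Both problems are semilinear lower-order perturbations of the Stokes and biharmonic heat equations. Local existence, uniqueness and smoothness follow by the usual contraction and bootstrap arguments; compare \cite{Boyer,GG,BBD0}. We record the a priori estimates.

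Under the bound in (b), the Gagliardo--Nirenberg inequalities give $\|\Delta\varphi\nabla\varphi\|^2+\|\Delta F'(\varphi)\|^2\le C(1+\|\varphi\|_3^2)$. Testing with $\mathbf{A}\bz$ and $\Lambda^2\varphi$, we find that $y=1+\|\nabla\bz\|^2+\|\varphi\|_2^2$ satisfies $y'\le C(1+\|\nabla\bz\|^2+\|\varphi\|_3^2)y$. Hence $y$ is bounded and the solution continues.

In (a), $F''$ is bounded below, so testing with $\varphi$ bounds $\varphi$ in $L^\infty_tL^2\cap L^2_tH^2$. Let $\mathcal{E}=\int_\Omega(\frac12|\nabla\varphi|^2+F(\varphi))$. Since $|\int_\Omega\mu|\le C\mathcal{E}$, testing with $\mu$ gives
\[
\mathcal{E}'+\|\nabla\mu\|^2\le C\|\nabla\varphi\|\,(\|\nabla\mu\|+\mathcal{E}).
\]
By Gronwall's lemma and elliptic regularity, $\varphi$ is bounded in $L^\infty_tH^1\cap L^2_tH^3$. We conclude as in (b).
\end{proof}

\subsection{Continuous Dependence in a Weak Norm}
Expanding $F'$ and using $H^1\subset L^q$ for $q<\infty$, we obtain
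\begin{equation}\label{Flip}
\|F'(f+\xi)-F'(f)\|_1\le C(\|f\|_{C^1})\,\|\xi\|_2\qquad\text{if }\xi\in H^2_N,\ \|\xi\|_1\le1 .
\end{equation}

\begin{lemma}\label{stab}
Let $\varphi$ be a strong solution of \eqref{ch}. Let $\varphi^*\in C^\infty(\overline{Q})$ satisfy $\varphi^*(t)\in\cD$ and $|\varphi^*|\le M$. Put $\xi=\varphi-\varphi^*$ and $\mathfrak{r}=S[\varphi^*]+\bU\cdot\nabla\varphi^*$. Then
\begin{equation}\label{stabeq}
\frac{d}{dt}\|\xi\|_{-1}^2+\|\xi\|_1^2\le C_M\big((1+a)\|\xi\|_{-1}^2+\|\xi\|_{-1}^{2p}+\|\mathfrak{r}\|^2\big)
\end{equation}
with $a=\|\bU\|_{L^\infty(\Omega)}^2$. If $\bU$ vanishes near $\Gamma$, one may instead take $a=\|\nabla\bU\|_{L^\infty(\Omega)}$.

Consequently, if $T$, $M$ and $\int_0^Ta$ stay bounded while $\|\xi(0)\|_{-1}+\|\mathfrak{r}\|_{L^2(Q)}\to0$, then $\xi\to0$ in $C_t(H^1)'\cap L^2_tH^1$. If moreover $\bU=0$, $\mathfrak{r}=0$, and $1/T$ and $\sup_t\|\varphi^*\|_{C^1}$ stay bounded, then $\|\xi(T)\|_1\to0$.
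\end{lemma}

\begin{proof}
We test the equation for $\xi$ with $\zeta=\Lambda^{-1}\xi$. We have $(\Delta^2\xi,\zeta)\ge\|\xi\|_1^2-2\|\xi\|^2$ and $|(\bU\cdot\nabla\xi,\zeta)|\le\|\bU\|_{L^\infty}\|\xi\|_1\|\xi\|_{-1}$. If $\bU$ vanishes near $\Gamma$, then
\[
(\bU\cdot\nabla\xi,\zeta)=-(\Lambda\zeta,\bU\cdot\nabla\zeta)=-\sum_{i,j}\int_\Omega\partial_iU_j\,\partial_i\zeta\,\partial_j\zeta .
\]
The function $G=F'(\varphi)-F'(\varphi^*)$ satisfies $G\xi\ge c|\xi|^{2p}-C_M\xi^2$ and $|G|\le C_M(|\xi|+|\xi|^{2p-1})$. By Young's inequality and $\|\zeta\|_{L^{2p}}\le C\|\xi\|_{-1}$,
\[
(\Delta G,\zeta)=(G,\zeta-\xi)\le C_M\big(\|\xi\|^2+\|\xi\|_{-1}^{2p}\big).
\]
Since $\|\xi\|^2\le\|\xi\|_{-1}\|\xi\|_1$, we obtain \eqref{stabeq}. Gronwall's lemma, applied as long as $\|\xi\|_{-1}\le1$, gives the first convergence. In the last case there is therefore a time at which $\|\xi\|_1$ is small. From that time on we test with $\Lambda\xi$ and use \eqref{Flip}. This gives $\frac{d}{dt}\|\xi\|_1^2\le C\|\xi\|_1^2$ as long as $\|\xi\|_1\le1$, and the claim follows.
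\end{proof}

\section{Controllability of the Convective Cahn--Hilliard Equation}\label{s3}

\begin{definition}
A velocity is \emph{admissible} on an open interval $I$ if $\bU=\nabla^\perp\psi$ with $\psi\in C_c^\infty((\oO\setminus W)\times I)$. For $f\in\cD$, let $\cR(f)$ be the set of $g\in L^2$ with the following property. For every $\delta>0$ there are $\eps\in(0,\delta)$ and an admissible $\bU$ on $(0,\eps)$ such that the solution of \eqref{ch} with $\varphi(0)=f$ satisfies
\[
\|\varphi(\eps)-g\|_{-1}+\|\varphi\|_{L^2(\Omega\times(0,\eps))}<\delta .
\]
\end{definition}

Admissible velocities can be concatenated, and the states reached at positive times belong to $\cD$. The set $\cR(f)$ contains $f$. It is closed in $L^2$ for the norm $\|\cdot\|_{-1}$, and hence under weak limits of sequences in $L^2$.

\subsection{Stirring}

\begin{lemma}\label{rearr}
If $g\in\cR(f)$ and $g'$ has the same distribution function as $g$, then $g'\in\cR(f)$.
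\end{lemma}

\begin{proof}
Let $\Phi_t$ be the flow of $\nabla^\perp H$, where $H\in C_c^\infty(\Omega)$. For $f'\in\cD$ take
\[
\varphi^*(t)=f'\circ\Phi_{\varrho(t/\eps)},\qquad\bU=-\eps^{-1}\varrho'(t/\eps)\nabla^\perp H .
\]
Then $\mathfrak{r}=\Delta^2\varphi^*-\Delta F'(\varphi^*)$ and $\int_0^\eps\|\nabla\bU\|_{L^\infty}$ are bounded independently of $\eps$. Lemma \ref{stab} gives $f'\circ\Phi_1\in\cR(f')$. We apply this to states $f'$ reached from $f$ and close to $g$. Since composition with $\Phi_1$ is continuous on $(H^1)'$, we get $g\circ\Phi_1\in\cR(f)$.

The rest is a standard approximation; compare \cite{BG}. Consider a rectangle in $\Omega$, written as $\{|x_1|<a_1,\,|x_2|<a_2\}$ after a translation, and let $H_0=(a_1^2-x_1^2)(a_2^2-x_2^2)$. The nonconstant orbits of $\nabla^\perp H_0$ in it are closed and symmetric under $x\mapsto-x$. Take $H=k(H_0)$, where $k(0)=0$ and $k'$ is half the period of the orbit, cut off near the two ends of the range of $H_0$. Then $\Phi_1(x)=-x$ in the rectangle outside a set of arbitrarily small measure. Thus $\cR(f)$ is invariant under the half-turn of any rectangle in $\Omega$.

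Let $\Omega'\subset\Omega$ be a union of squares of a fine grid, connected through edges, with $|\Omega\setminus\Omega'|$ small. Half-turns exchange adjacent squares, so their products realize all permutations of the squares. Approximate $g$ and $g'$ in $L^2$ by their averages on the squares, extended by zero. The increasing rearrangements of these two step functions on $\Omega'$ are both close in $L^2$ to that of $g$. Hence a product $\Phi$ of half-turns that matches their values in increasing order makes $\|g\circ\Phi-g'\|$ arbitrarily small.
\end{proof}

The next statement is a special case of the theory of majorization \cite{Ryff}.

\begin{lemma}\label{mix}
Let $g\in\cR(f)$ have mean $m$, and put $I(g)=\|g-m\|_{L^1}/(2|\Omega|)$. Then $\cR(f)$ contains every $g'$ of mean $m$ with $\|g'-m\|_{L^\infty}\le I(g)$.
\end{lemma}

\begin{proof}
We may assume that $g$ is not constant. Let $P_+$ and $P_-$ be the probability distributions of $g$ on $\{g>m\}$ and $\{g\le m\}$. Their means satisfy $m_+\ge m+I(g)$ and $m_-\le m-I(g)$. Thus $g'=\lambda m_++(1-\lambda)m_-$ with $0\le\lambda(x)\le1$. Equality of the means gives $\int_\Omega\lambda=|\{g>m\}|$.

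Partition $\Omega$ into cells of small diameter. On each cell place a function with distribution $\bar\lambda P_++(1-\bar\lambda)P_-$, where $\bar\lambda$ is the cell average of $\lambda$. The resulting function has the same distribution as $g$, so it lies in $\cR(f)$. It also has the same cell averages as $g'$, so it converges weakly to $g'$ as the cells shrink.
\end{proof}

\subsection{Amplification by Blowing and Suction}
For $f\in C^\infty(\oO)$ with $\partial_\bn f=0$ and small $\rho>0$, set
\[
\mathcal{C}_\rho f=f-\tfrac16d^3\,\vartheta(d/\rho)\,(\partial_d\Delta f)(s,0).
\]
Then $\mathcal{C}_\rho f\in\cD$, it agrees with $f$ to second order on $\Gamma$, and $\mathcal{C}_\rho f\to f$ in $C^2(\oO)$ as $\rho\to0$.

We call $g$ a \emph{seed} if it has two properties. First, $g=\varphi^0(0)$ for a free solution $\varphi^0$ that is smooth on $\oO\times[0,1]$. Second, $g$ has critical points $x_1,x_2\in\gamma$ at which its Hessian is negative definite and positive definite, respectively.

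\begin{lemma}\label{seed}
For all $m\in\mathbb{R}$ and $\delta>0$ there is a seed $g$ of mean $m$ with $\|g-m\|_{L^\infty}\le\delta$.
\end{lemma}

\begin{proof}
Take a smooth $f_1$ with $\partial_\bn f_1=0$ that equals $(-1)^i((s-s_i)^2+d^2)$ near two points $s_1,s_2$ of $\gamma$. Let $f_2$ be $\mathcal{C}_\rho f_1$ minus its mean, and let $\varphi$ be the free solution starting from $m+cf_2$, with $c>0$ small. Its mean is $m$ at all times.

The map $f\mapsto\Delta F'(f)+(2\Lambda-I)f$ is locally Lipschitz from $D(\Lambda^2)$ to $D(\Lambda^{1/2})$. By Duhamel's formula for $e^{-t\Lambda^2}$, the solution is continuous at $t=0$ in $H^4\subset C^2(\oO)$. For small $t_0>0$, the simple zeros of $\partial_s\varphi$ on $\Gamma$ therefore persist near $s_1$ and $s_2$. They are critical points because $\partial_\bn\varphi=0$, and the Hessians there remain definite. Take $g=\varphi(t_0)$.
\end{proof}

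\begin{proposition}\label{pump}
Let $g$ be a seed. There are smooth functions $\chi_1,\chi_2\ge0$, with disjoint supports and integral one, such that $g\in\cR(f)$ implies
\[
g+A_1\chi_1-A_2\chi_2\in\cR(f)\qquad\text{for all }A_1,A_2\ge0 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: geometry.} Near $x_i=(s_i,0)$ write $s-s_i=r\cos\alpha$ and $d=r\sin\alpha$, with $0\le\alpha\le\pi$. Choose $r_0,c>0$ so that the half-discs $D_i=\{r\le r_0\}$ are disjoint, do not meet $W$, and satisfy $(-1)^i\partial_rg\ge2cr$ on $D_i$. Choose $r_1<r_0$ so that, in each $D_i$,
\begin{equation}\label{gap}
\max_{r=r_1}|g-g(x_i)|<\min_{r=r_0}|g-g(x_i)| .
\end{equation}
Functions supported in $D_i$ are extended by zero. Let $\chi_i$ be the multiple of $\vartheta(2r/r_1)$ on $D_i$ with integral one. Put
\[
X=\mathcal{C}_\rho(A_1\chi_1-A_2\chi_2),\qquad\eta_i=\mathcal{C}_\rho\big((s-s_i)\vartheta(2r/r_1)\big).
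\]
For small $\rho$ these functions are supported in the sets $\{r<r_1\}$, and $(-1)^i\partial_rX\ge-cr/2$ on $D_i$. Also $\nabla X(x_i)=0$, $\eta_i(x_i)=0$ and $\partial_s\eta_i(x_i)=1$. Since $\cR(f)$ is closed, it suffices to prove that $g+X\in\cR(f)$ for each such $\rho$.

\emph{Step 2: the trajectory.} For $0\le t\le\eps$ define
\begin{align*}
\hat\varphi&=\varphi^0+\varrho(t/\eps)X-\sum_{i}\partial_s\varphi^0(x_i,t)\,\eta_i,\\
\varphi^*&=\hat\varphi-\frac1{24}\sum_iS[\hat\varphi](x_i,t)\,d^4\,\vartheta(r/\rho_\eps),
\end{align*}
where the $i$-th term of the last sum lives in $D_i$. We choose $\rho_\eps<r_1$ so small that this sum has $C^2(\oO)$ norm at most $\eps$ for all $t\in[0,\eps]$. This is possible because $\|d^4\vartheta(r/\rho_\eps)\|_{C^2}=O(\rho_\eps^2)$.

The function $d^4\vartheta(r/\rho_\eps)$ belongs to $\cD$. At $x_i$ it vanishes to third order and its bi-Laplacian equals $24$. Hence $\varphi^*$ is smooth, $\varphi^*(t)\in\cD$, and
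\begin{equation}\label{props}
\nabla\varphi^*(x_i,t)=0,\qquad S[\varphi^*](x_i,t)=0,\qquad\varphi^*=\varphi^0\ \text{ and }\ S[\varphi^*]=0\ \text{ outside the sets }\{r<r_1\}.
\end{equation}
We have $\hat\varphi(0)=g$. Since $\varrho'(0)=0$ and $\eta_i(x_i)=0$, we also have $S[\hat\varphi](x_i,0)=0$, and so $\varphi^*(0)=g$. Finally, $\varphi^*-g-\varrho(t/\eps)X$ has zero gradient at $x_i$ and tends to zero in $C^2(\oO)$ as $\eps\to0$, uniformly in $t\in[0,\eps]$. For small $\eps$ it follows that
\begin{equation}\label{mono}
(-1)^i\partial_r\varphi^*\ge cr\qquad\text{on }D_i\times[0,\eps].
\end{equation}

\emph{Step 3: the velocity.} Fix such an $\eps$ and work in $D_i$. By \eqref{props} and \eqref{mono}, the function $R=|\varphi^*-\varphi^*(x_i,t)|^{1/2}$ is $r$ times a positive smooth function of $(r,\alpha,t)$, and $\partial_rR>0$ for $0\le r\le r_0$. By \eqref{gap} and \eqref{props}, if $\eps$ is small enough then
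\[
R_1(t):=\max_{r=r_1}R<R_0(t):=\min_{r=r_0}R .
\]
Each level set of $R$ below $R_0(t)$ is thus a graph over $\alpha\in[0,\pi]$, and it depends smoothly on $t$ and on the level, down to level zero. On $\{R<R_0(t)\}$ define
\[
\psi=\int_0^\alpha\frac{(1-\kappa d)\,r}{\partial_r\varphi^*}\,S[\varphi^*]\,\mathrm{d}\alpha',
\]
the integral being taken along the level curve. No compatibility condition arises, because the curve is not closed and $\psi$ is unconstrained at its endpoint on $\gamma$.

The function $\psi$ is smooth in $(r,\alpha,t)$. By \eqref{props} it vanishes at $r=0$ and for $R\ge R_1(t)$. Its extension by zero is therefore Lipschitz in $x$, uniformly in $t$, and vanishes near $W$. If $D_\alpha$ denotes differentiation in $\alpha$ along a level curve, then
\[
\nabla^\perp\psi\cdot\nabla\varphi^*=\frac{\partial_r\psi\,\partial_\alpha\varphi^*-\partial_\alpha\psi\,\partial_r\varphi^*}{(1-\kappa d)r}=-\frac{\partial_r\varphi^*\,D_\alpha\psi}{(1-\kappa d)r}=-S[\varphi^*].
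\]
Adding the stream functions for $i=1,2$, we see that $\varphi^*$ solves \eqref{ch} exactly, with a bounded velocity $\bU=\nabla^\perp\psi$.

\emph{Step 4: conclusion.} Mollifying a Lipschitz extension of $\psi$ and cutting off in time gives admissible $\bU_k$ that are uniformly bounded and converge to $\bU$ in $L^2(\Omega\times(0,\eps))$. Apply Lemma \ref{stab}, with $\eps$ fixed and $\mathfrak{r}=(\bU_k-\bU)\cdot\nabla\varphi^*$. If $k$ is large and the initial state is close enough to $g$ in $(H^1)'$, the solution is as close to $\varphi^*$ as we wish in $C_t(H^1)'\cap L^2_tH^1$. Such initial states are available because $g\in\cR(f)$. As $\eps\to0$, the functions $\varphi^*$ stay uniformly bounded and $\varphi^*(\eps)\to g+X$. Hence $g+X\in\cR(f)$.
\end{proof}

\subsection{Tracking of the Concentration}

\begin{theorem}\label{phase}
Let $f\in\cD$ be non-constant. Then $\cR(f)=L^2$. Moreover, for all $T,\delta>0$, $\varphi_Q\in L^2(Q)$ and $\varphi_\Omega\in H^1$, there is an admissible $\bU$ on $(0,T)$ such that the solution of \eqref{ch} with $\varphi(0)=f$ satisfies
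\[
\|\varphi-\varphi_Q\|_{L^2(Q)}+\|\varphi(T)-\varphi_\Omega\|_1<\delta .
\]
\end{theorem}

\begin{proof}
Since $I(f)>0$, Lemmas \ref{mix} and \ref{seed} give a seed $g\in\cR(f)$. Let $g'\in L^\infty$, and choose $A_1,A_2\to\infty$ with $A_1-A_2=\int_\Omega(g'-g)$. By Proposition \ref{pump}, $g+A_1\chi_1-A_2\chi_2$ lies in $\cR(f)$. It has the same mean as $g'$, and $I(g+A_1\chi_1-A_2\chi_2)\to\infty$. Lemma \ref{mix} gives $g'\in\cR(f)$. By density, $\cR(f)=L^2$.

The non-constant values taken by free solutions at positive times are dense in $H^1$. Approximate $\varphi_Q$ in $L^2(Q)$ by a step function of time with finitely many such values, the last of which is close to $\varphi_\Omega$ in $H^1$. Refine the partition $0=t_0<\dots<t_J=T$. On each $[t_{j-1},t_j]$ we can then replace the value of the step function by a smooth free solution $\varphi_j$ that ends at this value, with a small error in $L^2(Q)$.

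Suppose that $\bU$ has been chosen up to time $t_{j-1}$ and that $\varphi(t_{j-1})$ is non-constant. By the first assertion, we can bring the state arbitrarily close to $\varphi_j(t_{j-1})$ in $(H^1)'$. This takes an arbitrarily short time and makes an arbitrarily small contribution to $\|\varphi-\varphi_j\|_{L^2_{x,t}}$. We then set $\bU=0$ until $t_j$. By Lemma \ref{stab}, $\varphi-\varphi_j$ is arbitrarily small in $L^2(\Omega\times(t_{j-1},t_j))$, and also in $H^1$ at time $t_j$. In particular $\varphi(t_j)$ is non-constant, and induction completes the proof.
\end{proof}

\section{Realization of a Drift by Boundary Controls}\label{s4}

\subsection{Potential Flows that are Small on the Wall}
Let $\mathcal{P}$ be the space of gradients of harmonic functions in $C^\infty(\oO)$ whose normal derivative vanishes on $W$. For $\bY\in\mathcal{P}$ put $|\bY|_W=\|\bY\cdot\bt\|_{C^4(W)}$. Let $\mathcal{O}$ be the space of functions in $C^\infty(\oO;\mathbb{C})$ that are holomorphic in $\Omega$.

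Let $K$ be the disjoint union of a thin closed neighbourhood $K_0$ of $W$ and finitely many small closed discs centred in $\oO\setminus W$. Because of the gap $\gamma$, every component of $\mathbb{R}^2\setminus K$ contains a point outside $\oO$. By Runge's theorem \cite[Chapter 13]{Rudin}, a function holomorphic near $K$ can be approximated on $K$ by functions holomorphic near $\oO\cup K$. The same holds for harmonic functions \cite[Chapter 1]{Gar}. Enlarging $K$ slightly, we also get convergence of all derivatives.

\begin{lemma}\label{runge}
Let $f_0$ be holomorphic near $K$ and locally constant on $K_0$. There are $f\in\mathcal{O}$ arbitrarily close to $f_0$ in $C^5(K\cap\oO)$ with $\im f=\im f_0$ on $W$.
\end{lemma}

\begin{proof}
Let $f_1$ be a Runge approximation of $f_0$. Multiply $\im(f_1-f_0)|_\Gamma$ by a fixed cutoff that is supported in $K_0$ and equals one on $W$. Its harmonic extension $H$ is small in $C^6(\oO)$.

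Harmonic functions vanishing on $W$ can have arbitrary fluxes through the components of $\Gamma$ that do not contain $\gamma$. Otherwise Green's formula would give a nonzero harmonic function, constant on each component of $\Gamma$, with zero Cauchy data on $\gamma$. Subtracting a small combination of finitely many such functions, we may assume that all fluxes of $H$ vanish. Then $H=\im f_2$ for a small $f_2\in\mathcal{O}$, and we take $f=f_1-f_2$.
\end{proof}

The next lemma is a planar counterpart of \cite[Proposition 8]{HLZ} for drifts that cross the boundary.

\begin{lemma}\label{dense}
Let $\Psi\in C^\infty(\oO)$ be locally constant near $W$, and let $\delta>0$. There are finitely many $\bY_0,\bX_j,\bY_j\in\mathcal{P}$ such that
\[
\Big\|\nabla^\perp\Psi-\bY_0-\sum_{j\ge1}\nabla^\perp(\bX_j\wedge\bY_j)\Big\|_{C^1(\oO)}+|\bY_0|_W+\sum_{j\ge1}\big(|\bX_j|_W+|\bY_j|_W\big)<\delta .
\]
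\end{lemma}

\begin{proof}
\emph{Step 1: reductions.} Apply Lemma \ref{runge} with $f_0=i\Psi$ near $W$, and set $\bY_0=\nabla^\perp\im f=-\nabla\re f$. Then $\bY_0\in\mathcal{P}$, $|\bY_0|_W$ is small, and $\Psi-\im f$ is small in $C^2(K_0\cap\oO)$. After a cutoff, we are reduced to the case where $\Psi$ vanishes near $W$.

Extend $\Psi$ to a test function on $\mathbb{R}^2$ that vanishes near $W$, and solve $\Delta\Phi_0=\Psi$. Then $\Phi_0$ is harmonic near $W$. Subtract a harmonic Runge approximation and cut off near $W$. This gives $\Phi\in C^\infty(\oO)$, vanishing near $W$, with $\Delta\Phi$ arbitrarily close to $\Psi$ in $C^2(\oO)$.

Let $\mathfrak{A}$ be the real algebra of those $f\in\mathcal{O}$ that are real on $W$. For $f,g\in\mathfrak{A}$,
\[
\nabla\re f\in\mathcal{P},\qquad\Delta\im(f\bar g)=4\,\nabla\re f\wedge\nabla\re g .
\]
Let $\mathcal{I}$ be the set of limits in $C^4(\oO)$ of sequences of finite sums $\sum_j\im(f_j\bar g_j)$, with $f_j,g_j\in\mathfrak{A}$, along which $\sum_j(\|f_j\|_{C^5(W)}+\|g_j\|_{C^5(W)})\to0$. It remains to prove that $\Phi\in\mathcal{I}$.

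\emph{Step 2: multipliers.} The set $\mathcal{I}$ is a closed linear space. For $k\in\mathfrak{A}$ we have
\[
2\re k\,\im(f\bar g)=\im(kf\,\bar g)+\im(f\,\overline{kg}).
\]
By polynomial approximation, $\mathcal{I}$ is therefore stable under multiplication by $m\circ E$, where $m$ is smooth and $E=(\re k_1,\dots,\re k_l)$ with $k_i\in\mathfrak{A}$.

Fix $x_0\in\oO\setminus W$. By Lemma \ref{runge}, real parts of elements of $\mathfrak{A}$ provide local coordinates at $x_0$, and they separate $x_0$ from any other point of $\oO$. By compactness, we can choose $E$ of rank two at $x_0$ with $E(x)\ne E(x_0)$ for $x\ne x_0$. Every smooth function supported close enough to $x_0$ is then of the form $m\circ E$.

\emph{Step 3: an element of $\mathcal{I}$ that does not vanish at $x_0$.} By Lemma \ref{runge} there is $k\in\mathfrak{A}$ with $|k|\le1/2$ on $W$ and $\im k(x_0)>2$. Let $G$ be smooth, with $G=0$ on $[0,2]$ and $G=1$ on $[4,\infty)$. The union of the closed unit disc and the segment $[0,\max|k|^2]$ has connected complement. Apply Mergelyan's theorem \cite[Chapter 20]{Rudin} on this set to $G^{(4)}$, extended by zero to the disc. Then integrate four times from $0$ and take real parts of the coefficients.

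We obtain real polynomials $\sum_nc_nx^n$ that tend to $G$ in $C^4$ on the segment and to zero uniformly on the disc. By Cauchy's estimates, $\max_n|c_n|\to0$. Now
\[
G(|k|^2)\im k=\lim\sum_n\operatorname{sgn}(c_n)\im\Big(|c_n|^{1/2}k^{n+1}\,\overline{|c_n|^{1/2}k^n}\Big)\quad\text{in }C^4(\oO),
\]
and $\sum_n\|k^n\|_{C^5(W)}<\infty$. Hence $G(|k|^2)\im k\in\mathcal{I}$, and this smooth function does not vanish at $x_0$. By Step 2, $\mathcal{I}$ contains all smooth functions supported near $x_0$. A partition of unity gives $\Phi\in\mathcal{I}$.
\end{proof}

\subsection{The Boundary Layer}
Let $\theta$ be a $2\pi$-periodic variable, with mean $\langle\cdot\rangle$, and let $\partial_\theta^{-1}$ denote the primitive of mean zero. An \emph{oscillation} is a pair $(\bV_0,\bV)$ of the following kind. The field $\bV_0(x,t)$ is a finite combination of elements of $\mathcal{P}$ with coefficients in $C_c^\infty(0,T)$, and
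\begin{equation}\label{osc}
\bV=\sum_{j=1}^J\sqrt{2j}\,\alpha_j(t)\,(\bX_j\cos j\theta+\bY_j\sin j\theta),\qquad\alpha_j\in C_c^\infty(0,T),\quad\bX_j,\bY_j\in\mathcal{P}.
\end{equation}
With $\bXi=\partial_\theta^{-1}\bV$, its \emph{drift} is
\begin{equation}\label{stokes}
\bV_0+\nabla^\perp\Psi_\bV,\qquad\Psi_\bV=\tfrac12\langle\bXi\wedge\bV\rangle=\sum_j\alpha_j^2\,\bX_j\wedge\bY_j .
\end{equation}
Write $a=\bV\cdot\bt|_\Gamma=\sum_{k\ne0}a_ke^{ik\theta}$. The \emph{wall size} of the oscillation is
\[
\eta=\|\bV_0\cdot\bt\|_{C^1_tC^4(W)}+\sum_{k\ne0}|k|^{-1/2}\|a_k\|_{C^1_tC^4(W)} .
\]
Fix $\sigma\in C^\infty(\Gamma;[0,1])$ that vanishes near $\overline\gamma$, with $1-\sigma$ supported in a compact arc of $\Gamma'$. Below, $C_0$ depends only on $\Omega$, $\nu$ and $\sigma$. Other constants may depend on the oscillation and on the reference solution, but not on $\eps$. Functions of $\theta$ and of the layer variable $y$ are evaluated at $\theta=t/\eps^2$ and $y=d/\eps$. Primes on the functions $\beta_i$ denote $\partial_y$, and $O_j$ denotes a term bounded by $C\eps^je^{-cd/\eps}$.

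\begin{lemma}\label{layer}
For each oscillation there is $\ell\in C_c^\infty(\Gamma\times(0,T))$ with $\|\ell\|_{C^1_tC^3}\le C_0\eta^2$, and there are smooth divergence-free fields
\[
\bZ=\eps^{-1}\bV+\bV_0+\bV_1+\eps\bV_2+\bb,\qquad0<\eps<1,
\]
all of whose terms vanish near $t=0$ and $t=T$, with the following properties.
\begin{enumerate}
\item[(i)] $\bV_1$ and $\bV_2$ are harmonic gradients and trigonometric polynomials in $\theta$, independent of $\eps$, and $\langle\bV_1\rangle=0$.
\item[(ii)] $\bZ=(\bV_0\cdot\bt-\ell)\bt$ on $\{\sigma=1\}$.
\item[(iii)] $\bb$ is supported in the collar, where $\bb=-\eps^{-1}\beta_0'\bt+O_0$. Here $\beta_0(s,y,t,\theta)$ decays exponentially in $y$ and $\langle\beta_0\rangle=0$. Moreover $\|d\,\bb\|_{L^\infty}\le C_0\eta+C\eps$.
\item[(iv)] For every $\bv\in C^\infty(\overline{Q})$ with $\bv\cdot\bn=0$ on $W$,
\[
\sup_t\|\bb_t-\nu\Delta\bb+(\curl\bb)(\bv+\bZ)^\perp\|_{\Vd'}\le C\eps^{1/2}.
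\]
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{profile} is a finite sum of terms $A(s,t)y^je^{ik\theta-\lambda y}$, where $\re\lambda>0$ and $A$ is smooth with compact support in $\supp\sigma\times(0,T)$. With $\lambda_k=\sqrt{ik/\nu}$, $\re\lambda_k>0$, put
\[
\beta_0=-\sum_{k\ne0}\lambda_k^{-1}\sigma a_ke^{ik\theta-\lambda_ky},\qquad\text{so that}\qquad\partial_\theta\beta_0=\nu\beta_0'',\quad\beta_0'|_{y=0}=\sigma a .
\]
Define
\[
G=a\beta_0'-\tfrac12(\beta_0')^2,\qquad N=\partial_s\big(\beta_0-\beta_0|_{y=0}-ya\big),\qquad H=\partial_sG+\beta_0''N,\qquad\ell=\frac1\nu\int_0^\infty y\langle H\rangle\,\mathrm{d}y .
\]
The mean $\langle H\rangle$ pairs only the modes $k$ and $-k$. Each pair is bounded by $C_0\|a_k\|_{C^1(W)}^2(1+|\lambda_k|y)e^{-\re\lambda_ky}$, so it contributes at most $C_0|k|^{-1}\|a_k\|^2_{C^1(W)}$ to $\ell$. Derivatives in $s$ and $t$ are treated in the same way. This proves the bound on $\ell$, which is Rayleigh's streaming velocity \cite{Riley}.

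Let $\bV_1$ be the harmonic gradient with $\bV_1\cdot\bn=\partial_s\beta_0|_{y=0}$ on $\Gamma$. We solve
\begin{equation}\label{beta1}
\partial_\theta\beta_1-\nu\beta_1''+\nu\kappa\beta_0'=\int_y^\infty H,\qquad\beta_1'|_{y=0}=\ell+\sigma\bV_1\cdot\bt
\end{equation}
for a profile $\beta_1$, one Fourier mode at a time. For $k\ne0$ the boundary condition is met by adding a multiple of $e^{ik\theta-\lambda_ky}$. For $k=0$ the unique decaying solution meets it by the definition of $\ell$. Let $\bV_2$ be the harmonic gradient with $\bV_2\cdot\bn=\partial_s\beta_1|_{y=0}$, and set
\[
\beta_2=\sigma(\bV_2\cdot\bt)\,ye^{-y},\qquad\bb=\nabla^\perp\big(\vartheta(d/d_0)(\beta_0+\eps\beta_1+\eps^2\beta_2)\big).
\]
Properties (i)--(iii) follow from \eqref{perp} and $\sup_yy|\beta_0'|\le C_0\eta$.

We prove (iv). Derivatives of $\vartheta(d/d_0)$ give exponentially small terms. Since $\Delta=\partial_d^2-\kappa(1-\kappa d)^{-1}\partial_d$ plus tangential derivatives, \eqref{beta1} gives
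\begin{equation}\label{lin}
\bb_t-\nu\Delta\bb=\eps^{-2}H\bt+O_{-1},\qquad\curl\bb=\eps^{-2}\beta_0''+\eps^{-1}(\beta_1''-\kappa\beta_0')+O_0 .
\end{equation}
On $W$ the fields $\bv$, $\bV_0$ and $\bV$ are tangent, and $\partial_d(\bV\cdot\bt^\perp)=-\partial_sa$. For $s\in\supp\sigma$, Taylor expansion in $d=\eps y$ yields
\begin{align*}
(\bv+\bZ)\cdot\bt^\perp&=N+O(\eps(1+y^2)),\\
(\bv+\bZ)\cdot\bt&=\eps^{-1}(a-\beta_0')+(\bv+\bV_0+\bV_1+y\,\partial_d\bV)|_{d=0}\cdot\bt-\beta_1'+O(\eps(1+y^2)).
\end{align*}
Hence, for some profile $G_1$,
\[
(\curl\bb)(\bv+\bZ)^\perp=(\eps^{-3}\partial_yG+\eps^{-2}G_1)\bt^\perp-\eps^{-2}\beta_0''N\bt+O_{-1}.
\]
Subtracting the gradient of $\vartheta(d/d_0)(\eps^{-2}G-\eps^{-1}\int_y^\infty G_1)$ leaves $-\eps^{-2}H\bt+O_{-1}$. The leading term cancels the one in \eqref{lin}. Finally, Hardy's inequality gives $\|O_{-1}\|_{\Vd'}\le C\|d\,O_{-1}\|\le C\eps^{1/2}$.
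\end{proof}

\subsection{The Averaging Theorem}

\begin{theorem}\label{real}
Let $(\bv,\varphi)$ be a solution of \eqref{drift} that is smooth on $\overline{Q}$. Assume that $\bw=0$ for $t$ near $0$, and that the traces of $\bv$ and $\bw$ are supported in a fixed compact subset of $\gamma$. Then for every $\delta>0$ there is $\bh\in\bv|_\Sigma+\mathcal{U}$ such that the strong solution $(\bu,\varphi^\bh)$ of \eqref{chns} with initial data $(\bv(0),\varphi(0))$ exists on $[0,T]$ and
\[
\|\bu(T)-\bv(T)\|+\sup_{[0,T]}\|\varphi^\bh-\varphi\|_1<\delta .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: notation.} Let $\cA=(\nu\mathbf{A},\Lambda^2)$ on $\cH=\Gd\times H^1$, and let $\cV=D(\cA^{1/2})$ with norm $\|\cA^{1/2}\cdot\|_\cH$. Then $\cV=\Vd\times D(\Lambda^{3/2})$ and $\cV'=\Vd'\times(H^1)'$. For $e=(\bz,\xi)\in\cV$, the quantity $|e|_*=\|e\|_\cH^{1/2}\|e\|_\cV^{1/2}$ controls $\|\bz\|+\|\xi\|_2$. First components are understood after Leray projection. For a field $\bY$ put
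\[
B_\bY e=\big((\curl\bz)\bY^\perp,\ \bY\cdot\nabla\xi\big),\qquad\cG_\bY=\big((\curl\bv)\bY^\perp,\ \bY\cdot\nabla\varphi\big).
\]
The norms of $B_\bY:\cV\to\cH$ and $B_\bY:\cH\to\cV'$ are at most $C_0\|\bY\|_{C^1}$. Define $\cN=(\cN_1,\cN_2)$ by
\begin{align*}
\cN_1(e)&=-\dv\big(\bv\otimes\bz+\bz\otimes\bv+\bz\otimes\bz+\nabla\varphi\otimes\nabla\xi+\nabla\xi\otimes\nabla\varphi+\nabla\xi\otimes\nabla\xi\big),\\
\cN_2(e)&=-\bv\cdot\nabla\xi-\bz\cdot\nabla(\varphi+\xi)+\Delta\big(F'(\varphi+\xi)-F'(\varphi)\big)+(2\Lambda-I)\xi .
\end{align*}
By Ladyzhenskaya's inequality and \eqref{Flip},
\begin{equation}\label{N}
\|\cN(e)\|_{\cV'}\le C_0\|e\|_\cH\|e\|_\cV+C|e|_*\qquad\text{if }\|e\|_\cH\le1,
\end{equation}
where $C$ depends on $(\bv,\varphi)$ only through $\|\bv\|_{L^\infty}$ and $\|\varphi\|_{C^1(\oO)}$.

\emph{Step 2: choice of the oscillation.} The field $\bw$ has zero flux through each component of $\Gamma$, so $\bw=\nabla^\perp\Psi$ with $\Psi$ smooth. Let $\sigma_0\in C^\infty(\Gamma)$ equal one near $W$ and vanish near the support of the trace of $\bw$. The functions
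\[
\Psi_\rho=\Psi-\sigma_0\,\vartheta(d/\rho)\,(\Psi-\Psi|_{d=0})
\]
are locally constant near $W$. Since $\Psi-\Psi|_{d=0}=O(d^2)$ over $\supp\sigma_0$, they are bounded in $C^2(\oO)$ and tend to $\Psi$ in $C^1(\oO)$ as $\rho\to0$, uniformly in $t$.

Approximate $\Psi_\rho$ by $\sum_l\alpha_l(t)^2\Psi_\rho(t_l)$. Here the $\alpha_l$ are test functions with values in $[0,1]$ and disjoint supports, close in $L^2$ to the indicators of a fine partition of $(0,T)$. With the $\alpha_l$ fixed, apply Lemma \ref{dense} to each $\Psi_\rho(t_l)$. Give each resulting pair of fields its own frequency in \eqref{osc}, and collect the terms $\alpha_l^2\bY_0$ in $\bV_0$. By \eqref{stokes}, we obtain oscillations with wall sizes $\eta_n\to0$, whose drifts $\bw_n$ are bounded in $L^\infty_tC^1(\oO)$ and converge to $\bw$ in $L^2(Q)$.

For the $n$-th oscillation let $k_n=\ell-\sigma\bV_0\cdot\bt$. Let $(\bv_n,\varphi_n)$ solve \eqref{drift} with drift $\bw_n$, boundary datum $\bv|_\Sigma+k_n\bt$ and initial data $(\bv(0),\varphi(0))$. It coincides with $(\bv,\varphi)$ near $t=0$. The field $\mathbf{L}_n=-\nabla^\perp(d\,\vartheta(d/d_0)k_n)$ has trace $k_n\bt$ and tends to zero in $C^1_tC^2(\oO)$. Thus $e=(\bv_n-\bv-\mathbf{L}_n,\varphi_n-\varphi)$ satisfies
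\[
e_t+\cA e=\cN(e)-B_{\bw_n}e+\mathfrak{r}_n,\qquad e(0)=0,
\]
where $\cN$ is formed with $\bv+\mathbf{L}_n$ in place of $\bv$, and $\mathfrak{r}_n\to0$ in $L^2(0,T;\cV')$. The bounds for $\cN$ and $B_{\bw_n}$ are uniform in $n$. While $\|e\|_\cH$ is small we get
\[
\frac{d}{dt}\|e\|_\cH^2+\|e\|_\cV^2\le C\|e\|_\cH^2+C\|\mathfrak{r}_n\|^2_{\cV'} .
\]
By Gronwall's lemma and Proposition \ref{wp}, for large $n$ the solution $(\bv_n,\varphi_n)$ exists and is smooth on $\overline{Q}$. It converges to $(\bv,\varphi)$ in $C([0,T];L^2\times H^1)$.

Fix $n$ so large that this error is below $\delta/2$ and that $\eta=\eta_n$ is small in terms of $C_0$. With $\bZ$ from Lemma \ref{layer}, take
\[
\bh=(\bv_n+\bZ)|_\Sigma .
\]
By Lemma \ref{layer}(ii), $\bh-\bv|_\Sigma\in\mathcal{U}$. From now on $(\bv,\varphi,\bw)$ stands for $(\bv_n,\varphi_n,\bw_n)$, and only $\eps$ varies.

\emph{Step 3: the error equation.} Write $\bu=\bv+\bZ+\bz$, $\varphi^\bh=\varphi+\xi$ and $e=(\bz,\xi)$. Let $o(1)$ denote terms tending to zero in $L^\infty(0,T;\cV')$ as $\eps\to0$. The field $\bZ-\bb$ is a harmonic gradient, so its time derivative is absorbed by the pressure. For a harmonic gradient $\bY$ we also have $\dv(\bY\otimes\bz+\bz\otimes\bY)\equiv(\curl\bz)\bY^\perp$ modulo gradients. Lemma \ref{layer}(iv) therefore gives
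\begin{equation}\label{err}
e_t+\cA e+\eps^{-1}B_\bV e=-\cG_{\bZ-\bw}+\cN^\eps(e)+o(1),\qquad e(0)=0,
\end{equation}
where
\[
\cN^\eps(e)=\cN(e)-B_{\bV_0+\bV_1+\eps\bV_2}e-\big(\dv(\bb\otimes\bz+\bz\otimes\bb),\ \bb\cdot\nabla\xi\big).
\]
By Hardy's inequality, $\|\bb\otimes\bz\|\le(C_0\eta+C\eps)\|\nabla\bz\|$. Since $\bb=O_{-1}$, the trace inequality on the curves $\{d=\text{const}\}$ gives $\|\bb\cdot\nabla\xi\|_{-1}\le C\|\xi\|_2$. By \eqref{N} and the smallness of $\eta$, there is $\delta_0>0$ such that, for small $\eps$,
\begin{equation}\label{Neps}
\|\cN^\eps(e)\|_{\cV'}\le\tfrac14\|e\|_\cV+C\|e\|_\cH\qquad\text{if }\|e\|_\cH\le2\delta_0 .
\end{equation}
Lemma \ref{layer}(iii), with the same two inequalities, also gives $\cG_\bb=\cG_\Gamma+o(1)$. Here $\cG_\Gamma$ has first component zero, and its second component is the functional $\zeta\mapsto\int_\Gamma\beta_0|_{y=0}\,\partial_s\varphi\,\zeta$. Note that $\langle\cG_\Gamma\rangle=0$.

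\emph{Step 4: correctors.} Let $\Pi$ and $\Pi'$ be the spectral projections of $\cA$ on $[0,\eps^{-2}]$ and $[0,\eps^{-1}]$. By the spectral theorem,
\[
\eps\|\Pi g\|_\cV+\|g-\Pi g\|_\cH+\eps^{-1}\|g-\Pi g\|_{\cV'}\to0
\]
uniformly for $g$ in compact subsets of $\cH$. Hence $e_1=-\eps\Pi\cG_\bXi$ tends to zero in $C_t\cV$ and satisfies
\[
(\partial_t+\cA+\eps^{-1}B_\bV)e_1=-\eps^{-1}\cG_\bV-B_\bV\cG_\bXi+o(1).
\]
After subtracting $e_1$, the source $-\cG_{\bZ-\bw}$ in \eqref{err} is replaced, up to $o(1)$, by
\[
R=B_\bV\cG_\bXi+\cG_{\nabla^\perp\Psi_\bV}-\cG_{\bV_1}-\cG_\Gamma .
\]
This is a trigonometric polynomial in $\theta$ with coefficients in $C_c^\infty((0,T);\cV')$.

We claim that $\langle R\rangle=0$. Since $\bV=\partial_\theta\bXi$, the matrix $\langle\Xi_iV_j\rangle$ is antisymmetric, with $\langle\Xi_1V_2\rangle=\Psi_\bV$. So $\langle(\bXi\cdot\nabla f)\bV\rangle=\Psi_\bV\nabla^\perp f$ for every $f$ independent of $\theta$. Put $\omega=\curl\bv$ and note that $\curl(\omega\bXi^\perp)=\bXi\cdot\nabla\omega$. Then
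\begin{align*}
\langle B_\bV\cG_\bXi\rangle&=\big(-\Psi_\bV\nabla\omega,\ \dv(\Psi_\bV\nabla^\perp\varphi)\big)=\big(-\Psi_\bV\nabla\omega,\ -\nabla^\perp\Psi_\bV\cdot\nabla\varphi\big),\\
\cG_{\nabla^\perp\Psi_\bV}&=\big(-\omega\nabla\Psi_\bV,\ \nabla^\perp\Psi_\bV\cdot\nabla\varphi\big).
\end{align*}
The sum is $(-\nabla(\omega\Psi_\bV),0)$, which vanishes in $\cV'$. This proves the claim.

Put $e_2=\eps^2\Pi'\partial_\theta^{-1}R$. Then $\|e_2\|_\cV\le C\eps$ and $\|e_2\|_\cH\le C\eps^{3/2}$, so $(\partial_t+\cA+\eps^{-1}B_\bV)e_2=R+o(1)$. By \eqref{Neps}, as long as $\tilde e=e-e_1-e_2$ satisfies $\|\tilde e\|_\cH\le\delta_0$, we have
\begin{equation}\label{red}
\tilde e_t+\cA\tilde e+\eps^{-1}B_\bV\tilde e=g,\qquad\tilde e(0)=0,\qquad\|g\|_{\cV'}\le\tfrac14\|\tilde e\|_\cV+C\|\tilde e\|_\cH+c_\eps,
\end{equation}
with numbers $c_\eps\to0$.

\emph{Step 5: the energy estimate.} For a harmonic gradient $\bY$ and $e,e'\in\cV$, let
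\[
q_\bY(e,e')=\tfrac12(B_\bY e,e')_\cH+\tfrac12(B_\bY e',e)_\cH .
\]
Since $\bz$ and $\bz'$ vanish on $\Gamma$, the velocity part equals $((\bz\cdot\nabla)\bY,\bz')$. The phase part equals $\frac12(\bY\cdot\nabla\xi,\Lambda\xi')+\frac12(\bY\cdot\nabla\xi',\xi)_{H^1}$. Therefore, with no condition on $\bY\cdot\bn$,
\begin{equation}\label{q}
|q_\bY(e,e')|\le C_0\|\bY\|_{C^1}\|e\|_\cH|e'|_* .
\end{equation}
Set $E=\frac12\|\tilde e\|_\cH^2+\eps q_\bXi(\Pi\tilde e,\Pi\tilde e)$. The second term is $O(\eps^{1/2})\|\tilde e\|_\cH^2$, so $E$ is equivalent to $\|\tilde e\|_\cH^2$ for small $\eps$. With $\partial_t\bXi$ taken at fixed $\theta$, \eqref{red} gives
\[
E'+\|\tilde e\|_\cV^2=(g,\tilde e)_{\cV',\cV}-\eps^{-1}q_\bV(\tilde e-\Pi\tilde e,\tilde e+\Pi\tilde e)+\eps q_{\partial_t\bXi}(\Pi\tilde e,\Pi\tilde e)+2\eps q_\bXi(\Pi\tilde e_t,\Pi\tilde e).
\]
We have $\|\tilde e-\Pi\tilde e\|_\cH\le\eps\|\tilde e\|_\cV$ and
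\[
\eps\|\Pi\tilde e_t\|_\cH\le\|g-\cA\tilde e\|_{\cV'}+\|B_\bV\tilde e\|_\cH\le C\|\tilde e\|_\cV+c_\eps .
\]
By \eqref{q}, the three terms containing $q$ are bounded by $C(\|\tilde e\|_\cV+c_\eps)|\tilde e|_*$. Young's inequality now yields
\[
E'+\tfrac12\|\tilde e\|_\cV^2\le CE+Cc_\eps^2 .
\]
For small $\eps$ the bound $\|\tilde e\|_\cH\le\delta_0$ therefore persists, and the solution exists on $[0,T]$ by Proposition \ref{wp}. Moreover $e\to0$ in $C([0,T];\cH)$ as $\eps\to0$. Since $\bZ(T)=0$, the theorem follows.
\end{proof}

\section{Controllability of the CHNS System}\label{s5}

We need the classical approximate controllability of the Stokes system, and recall its short proof in the plane.

\begin{lemma}\label{stokeslem}
Let $t_*<T$. Consider the solutions of $\bv_t-\nu\Delta\bv+\nabla\pi=0$, $\dv\bv=0$, $\bv(t_*)=0$, with Dirichlet data in $C_c^\infty(\gamma\times(t_*,T))$ of zero flux. Their final values $\bv(T)$ are dense in $\Gd$.
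\end{lemma}

\begin{proof}
Let $\bp_T\in\Gd$ be orthogonal to all of them, and let $\bp=e^{-\nu(T-t)\mathbf{A}}\bp_T$, with pressure $P$. By duality, $\nu\partial_\bn\bp-P\bn=c(t)\bn$ on $\gamma\times(t_*,T)$. Since $\partial_\bn\bp\cdot\bn=0$ on $\Gamma$, we get $\curl\bp=0$ and $\partial_sP=0$ on $\gamma$. The tangential component of the equation then gives $\partial_\bn\curl\bp=0$ there. As $\curl\bp$ solves the backward heat equation, it vanishes by Holmgren's theorem. So $\bp$ is harmonic with zero trace, and $\bp_T=0$.
\end{proof}

\begin{theorem}\label{main}
Let $\Omega\subset\mathbb{R}^2$ be a smooth bounded connected open set, let $\Gamma'\subset\Gamma$ be open and nonempty, and let $F$ satisfy Assumption \ref{assF}. Let $(\bu_0,\varphi_0)\in\Vd\times H^2_N$ with $\varphi_0$ non-constant. For all $T,\delta>0$ and all $\varphi_Q\in L^2(Q)$, $\bu_\Omega\in\Gd$, $\varphi_\Omega\in H^1$, there is $\bh\in\mathcal{U}$ such that the strong solution of \eqref{chns} exists on $[0,T]$ and satisfies
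\[
\|\varphi-\varphi_Q\|_{L^2(Q)}+\|\bu(T)-\bu_\Omega\|+\|\varphi(T)-\varphi_\Omega\|_{H^1}<\delta .
\]
\end{theorem}

\begin{proof}
Let $(\bu^0,\varphi^0)$ be the solution with $\bh=0$. Choose $t_1>0$ so small that this solution exists beyond $t_1$, that $\varphi^0(t_1)$ is non-constant, and that $\|\varphi^0-\varphi_Q\|_{L^2(\Omega\times(0,t_1))}<\delta/4$. Take $t_2\in(t_1,T)$ close to $t_1$. On $(0,t_2]$ let $\bU$ be $\bu^0$ times a smooth function of time, with values in $[0,1]$, that equals one for $t\le t_1$ and vanishes near $t_2$. Let $\varphi$ equal $\varphi^0$ up to $t_1$ and solve \eqref{ch} afterwards. By Lemma \ref{stab} with $\varphi^*=\varphi^0$, if $t_2-t_1$ is small then $\varphi(t_2)$ is non-constant and $\|\varphi-\varphi_Q\|_{L^2(\Omega\times(0,t_2))}<\delta/4$.

By Theorem \ref{phase}, we can continue $\bU$ by an admissible velocity on $(t_2,T)$ so that
\[
\|\varphi-\varphi_Q\|_{L^2(Q)}+\|\varphi(T)-\varphi_\Omega\|_1<\delta/2 .
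\]
Put $t_0=t_1/2$. The pair $(\bU,\varphi)$ is smooth on $\oO\times[t_0,T]$, and $\bU=0$ on some interval $[t_*,T]$ with $t_2<t_*<T$.

With $(\bU,\varphi)$ fixed, consider the linear problem
\[
\bv_t-\nu\Delta\bv+(\curl\bv)\bU^\perp+\nabla\pi=\mu\nabla\varphi,\qquad\dv\bv=0,\qquad\bv|_\Gamma=\bh_0,\qquad\bv(t_0)=\bu^0(t_0),
\]
where $\bh_0\in C_c^\infty(\gamma\times(t_*,T))$ has zero flux. Its solution equals $\bu^0$ on $[t_0,t_1]$ and is smooth on $\oO\times[t_0,T]$. Since $\bU=0$ on $[t_*,T]$, Lemma \ref{stokeslem} provides $\bh_0$ with $\|\bv(T)-\bu_\Omega\|<\delta/4$. This choice does not affect $\varphi$.

Now $(\bv,\varphi)$ solves \eqref{drift} on $[t_0,T]$ with $\bw=\bU-\bv$. The drift vanishes on $[t_0,t_1]$, and the traces of $\bv$ and $\bw$ are supported in a compact subset of $\gamma$. We apply Theorem \ref{real} on $[t_0,T]$ with tolerance $\delta/(4+4\sqrt{T})$, and extend the resulting control by zero to $[0,t_0]$.
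\end{proof}

\begin{proposition}\label{sharp}
Let $(\bu,\varphi)$ be a strong solution of \eqref{chns} on $[0,T]$ with $\bh\in\mathcal{U}$. Then $\varphi(T)$ is constant if and only if $\varphi_0$ is constant, and in that case $\varphi\equiv\varphi_0$. If $\bh\cdot\bn=0$, then $\int_\Omega\varphi(T)=\int_\Omega\varphi_0$.
\end{proposition}

\begin{proof}
For a constant $c$ put $\xi=\varphi-c$. Test the phase equation with $\xi$. Since $F''$ is bounded below and $\bu\in L^\infty_tL^4$, we get $\frac{d}{dt}\|\xi\|^2\le C\|\xi\|^2$. Hence $\xi(0)=0$ implies $\xi\equiv0$.

On any $[t_0,T]$ with $t_0>0$ the solution is smooth, so $\|\xi_t+\Lambda^2\xi\|\le C\|\Lambda\xi\|$. This inequality has the backward uniqueness property \cite{Ghi}. Thus $\xi(T)=0$ implies $\xi=0$ on $(0,T]$, and $\xi(0)=0$ by continuity. The last assertion follows from \eqref{mass}.
\end{proof}

We finally return to the optimal control problem of \cite{BBD}. There the boundary datum is $M\bh$ for a localization operator $M$, and the controls range over a set $\mathcal{U}_{ad}$ defined by a bound $L$ on certain Sobolev norms of $\bh$.

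\begin{corollary}\label{value}
Let $\Omega$, $F$ and $(\bu_0,\varphi_0)$ be as in Theorem \ref{main}, and let $\varphi_Q\in L^2(Q)$, $\bu_\Omega\in\Gd$, $\varphi_\Omega\in L^2$. The infimum over $\mathcal{U}_{ad}$ of
\[
\tfrac12\|\varphi-\varphi_Q\|_{L^2(Q)}^2+\tfrac12\|\bu(T)-\bu_\Omega\|^2+\tfrac12\|\varphi(T)-\varphi_\Omega\|^2+\tfrac\lambda2\|\bh\|^2_{L^2(\Gamma'\times(0,T))}
\]
tends to zero as $\lambda\downarrow0$ and $L\to\infty$.
\end{corollary}

\begin{proof}
By the definition of $M$ in \cite[Section 2]{BBD}, there is a nonempty open set $\Gamma''\subset\Gamma'$ such that $M\bh=\bh$ whenever $\bh$ has zero flux and is supported in $\Gamma''$. Apply Theorem \ref{main} with $\Gamma''$ in place of $\Gamma'$, and with an $H^1$ function close to $\varphi_\Omega$ in $L^2$ as the final target. The resulting control belongs to $\mathcal{U}_{ad}$ for large $L$, and its cost is arbitrarily small when $\delta$ and then $\lambda$ are small.
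\end{proof}

\end{document}
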